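# When Joint Reports Cannot Beat Sample Splitting: Multiple Quantiles under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when joint estimation of $k$ quantiles under $\varepsilon$-local differential privacy (LDP) can dominate sample splitting, which asks each user about only one quantile. We compare asymptotic covariances of regular estimators, with $k\ge2$ and $\varepsilon$ fixed, a positive Lipschitz density near the targets, and interaction allowed. Sample splitting is admissible in Loewner order if and only if $\varepsilon<\varepsilon_*$. This explicit threshold depends only on the two extreme levels and always exceeds $\log2$. Up to the threshold, suitably allocated splitting is efficient for any given positively weighted average of the quantiles. At every $\varepsilon$, efficiency for such an average is attained by randomized response on a random subgrid with fewer than $3+(\pi^2e^\varepsilon)^{1/3}$ cut points, and so is the largest uniform gain over splitting. Randomized response on the full grid is efficient for no contrast unless $e^\varepsilon\ge(1-o(1))k^3/\pi^2$, and this constant is sharp. For equally spaced levels, comparable weights and $\varepsilon\le\log 2$, we also determine, up to constants, the tradeoff between efficiency for the average and trace risk.

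## 1 Introduction

Quantiles are usually reported in groups and then combined. The trimean and discretized trimmed means are positive combinations, while the interquartile range is a difference. The collector may not know which combination will be needed, so it is natural to compare procedures through their whole covariance matrices.

Without privacy, sample quantiles are efficient for all combinations at once. Under LDP, the server must choose what to ask. The simplest design divides the users into $k$ groups and runs the binary procedure of Liu et al. [14] in each. Hu and Liu [9] instead have every user privatize the label of the interval, between consecutive current estimates, that contains their observation. They motivate this partly by the efficiency lost in splitting. In their comparisons, $(k+1)$-ary randomized response (kRR) reduces the trace risk by factors between 1.7 and 3.9. They note that the advantage does not always hold in Loewner order, and they leave efficiency over all channels open. Liu and Hu [13] extend joint reports to growing grids.

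Most exact efficiency results concern scalar parameters or symmetric losses. Kairouz et al. [10] reduce channel design to staircase mechanisms. Steinberger [16] identifies the efficient variance in scalar parametric models, and [1, 11] study the maximizing channels at high privacy. For two simple hypotheses, Ghazi et al. [6] show that it is optimal to apply randomized response to intervals of the likelihood ratio. Ye and Barg [17] treat multinomial probabilities. For a bounded mean, Zhao et al. [18] find that a third output improves the worst-case variance of the binary mechanism of [4] once $\varepsilon>\log2$. For distribution functions, tree mechanisms incur a squared logarithm [3], with corresponding lower bounds in [5, 12]. None of these results decides whether a joint protocol can dominate sample splitting.

Two features make that question harder than the scalar one. Even a single contrast comes with $k-1$ nuisance directions. In addition, the attainable information matrices are only partially ordered and are described by $2^{k+1}$ channel weights.

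Our contributions, all for regular estimators as $n\to\infty$, are as follows.

- We find the exact privacy level at which sample splitting ceases to be admissible. Up to this level, every covariance is at least that of $k$ perfectly correlated single-quantile estimators. Efficient standard errors therefore add over positive combinations.
- We identify optimal mechanisms at every privacy level, both for a positive combination and for the gain over splitting in all directions at once. They apply randomized response to a random subset of the thresholds, whose size is bounded independently of $k$.
- We show that kRR needs $\varepsilon\ge3\log k-2\log\pi-o(1)$ to be efficient for even one contrast. We construct grids that match this bound.
- For equally spaced levels and $\varepsilon\le\log2$, we prove matching bounds on the trace risk that is compatible with a relative variance loss $\eta$ on an average with comparable weights. The tradeoff is governed by $\sqrt\eta$.

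Section 2 gives the model, Section 3 states the results, and Section 4 evaluates them on the design of [9]. Section 5 concludes. Appendix A contains the proofs.

## 2 Methodology

**Definition 1 (Protocol).** An $\varepsilon$-LDP protocol produces a transcript $Z$ whose conditional density given $x_1,\dots,x_n$, with respect to a $\sigma$-finite measure, has the form $\prod_t\psi_t(z,x_t)$, where $\psi_t(z,x)\le e^\varepsilon\psi_t(z,x')$ for all $t,z,x,x'$.

This is the usual factorization for public blackboard protocols [2, 12]. It allows sequential queries and repeated visits to a user under a total budget $\varepsilon$.

**Problem setup.** Fix $k\ge2$ and levels $0=\tau_0<\tau_1<\dots<\tau_k<\tau_{k+1}=1$. The observations are i.i.d. from $F$, and $Q_j=F^{-1}(\tau_j)$.

**Assumption 1.** The targets lie in the interior of a known bounded interval. Near each $Q_j$, the distribution has a positive Lipschitz density $f$.

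This is the assumption of [9] with Lipschitz continuity added, since the averaging theorem of [15] requires a power bound on the linearization error. Our lower bounds use only continuity.

**Definition 2 (Regular procedure).** A sequence of protocols and estimators $\widehat{\boldsymbol Q}_n(Z)$ is regular at $F$ if the following holds. For every bounded $g$ with $\int g\,dF=0$, under $dF_n=(1+g/\sqrt n)\,dF$, the error $\sqrt n\{\widehat{\boldsymbol Q}_n-\boldsymbol Q(F_n)\}$ converges to a law that does not depend on $g$ and has finite covariance $\Omega$.

Put $D=\operatorname{diag}\{f(Q_j)\}$ and $\Sigma=D\Omega D$. Loewner comparisons of $\Sigma$ and of $\Omega$ are equivalent. The contrast $b^\top\boldsymbol Q$ is estimated with asymptotic variance $c^\top\Sigma c$, where $c=D^{-1}b$ has the same signs as $b$. Define the efficient variance
$$V(c)=\inf\{c^\top\Sigma c:\ \Sigma\text{ arises from a regular procedure}\}.$$
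We write $c>0$ when every coordinate is positive.

**Sample splitting.** Throughout, let
$$\delta=e^\varepsilon-1,\qquad \sigma(t)^2=t(1-t)+e^\varepsilon/\delta^2,\qquad \sigma_j=\sigma(\tau_j),\qquad\boldsymbol\sigma=(\sigma_1,\dots,\sigma_k)^\top.$$
Thus $\sigma(t)^2$ is the variance of debiased binary randomized response applied to a Bernoulli$(t)$ bit. An allocation is a probability vector $\alpha>0$. Assigning each user to target $j$ with probability $\alpha_j$ gives
$$\Sigma_\alpha=\operatorname{diag}(\sigma_j^2/\alpha_j).$$

**Information matrices.** The label $C=\sum_j\mathbf 1\{X>Q_j\}$ equals $r\in\{0,\dots,k\}$ with probability $p_r=\tau_{r+1}-\tau_r$. For a set $S$ of labels, define $x_S\in\mathbb R^k$ by $x_{S,j}=\mathbf 1_S(j-1)-\mathbf 1_S(j)$.

A staircase channel [10] reports $S$ with probability $\theta_S\{1+\delta\mathbf 1_S(C)\}$, where $\theta_S\ge0$ and
$$\sum_S\theta_S\{1+\delta\mathbf 1_S(r)\}=1\quad\text{for every }r.\tag{1}$$
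Its Fisher information for the cumulative label probabilities is
$$J_\theta=\delta^2\sum_S\theta_S\frac{x_Sx_S^\top}{1+\delta p(S)}.$$
These matrices form a compact convex set $\mathcal J$. The next reduction combines standard arguments [2, 7, 10] and is only a tool here.

**Proposition 1 (Reduction to channels).** *Suppose Assumption 1 holds.*

*(i) Every regular procedure has $\Sigma\succeq J^{-1}$ for some invertible $J\in\mathcal J$.*

*(ii) For every invertible $J\in\mathcal J$, there is a bounded unbiased one-hot oracle with which Algorithm 1 of [9] is regular and has $\Sigma=J^{-1}$.*

**Subgrid oracles.** Randomized response on a partition of the labels into $m$ blocks is the staircase channel that gives each block the weight $1/(m+\delta)$. A nonempty $A\subseteq\{1,\dots,k\}$ defines a partition by cutting between labels $j-1$ and $j$ for each $j\in A$. With $u_0=u_{k+1}=0$, its information $J_A$ satisfies
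$$u^\top J_Au=\frac{\delta^2}{|A|+1+\delta}\sum_{(i,j)}\frac{(u_j-u_i)^2}{1+\delta(\tau_j-\tau_i)},\tag{2}$$
where the sum is over consecutive elements $i<j$ of $A\cup\{0,k+1\}$.

A *subgrid oracle* draws $A$ publicly and applies this channel. Its information is the corresponding mixture of the $J_A$. Sample splitting uses only singletons, for which $J_{\{j\}}=e_je_j^\top/\sigma_j^2$. The kRR oracle uses only the full set.

## 3 Theoretical results

Assumption 1 is in force throughout this section. Define
$$\chi(\varepsilon)=(e^\varepsilon-1)\sqrt{(\tau_k-\tau_1)^2+(\sigma_k-\sigma_1)^2}.$$

**Theorem 1 (Admissibility of sample splitting).** *The equation $\chi(\varepsilon)=1$ has a unique solution $\varepsilon_*$, and $\varepsilon_*>\log2$.*

*(i) If $\varepsilon\le\varepsilon_*$, every regular procedure satisfies*
$$\Sigma\succeq\boldsymbol\sigma\boldsymbol\sigma^\top.$$
*Consequently $V(c)=(c^\top\boldsymbol\sigma)^2$ for every $c>0$, and splitting with $\alpha_j\propto c_j\sigma_j$ attains it.*

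*(ii) If $\varepsilon<\varepsilon_*$, then for every allocation $\alpha$, a regular procedure with $\Sigma\preceq\Sigma_\alpha$ has $\Sigma=\Sigma_\alpha$.*

*(iii) If $\varepsilon\ge\varepsilon_*$, then for every $\alpha$, some subgrid oracle using only singletons and $\{1,k\}$ has $\Sigma\preceq\Sigma_\alpha$ and $\Sigma\ne\Sigma_\alpha$. If $\varepsilon>\varepsilon_*$, it has $\Sigma\prec\Sigma_\alpha$, so $V(c)<(c^\top\boldsymbol\sigma)^2$ for every $c>0$.*

The threshold does not depend on $F$, on the allocation, or on the number and position of the interior levels. When $\tau_1+\tau_k=1$,
$$\varepsilon_*=\log\Big(1+\frac1{\tau_k-\tau_1}\Big).$$
Hence $\log2$ is the largest budget at which splitting is admissible for every grid. In that range we also obtain a closed form for signed contrasts.

**Corollary 1 (Arbitrary contrasts).** *Let $\varepsilon\le\log2$, $c\in\mathbb R^k$ and $\varphi(r)=\sum_{j>r}c_j$. Then*
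$$V(c)^{1/2}=\int_{\min\varphi}^{\max\varphi}\sigma\big(\mathbb P\{\varphi(C)>y\}\big)\,dy.$$

The next theorem describes what replaces splitting above the threshold.

**Theorem 2 (Optimality of subgrid oracles).** *Let $\varepsilon>0$.*

*(i) For every $c>0$, some subgrid oracle attains $V(c)$.*

*(ii) For every allocation, the minimum $\Lambda_\alpha=\min_{c>0}c^\top\Sigma_\alpha c/V(c)$ exists. A single subgrid oracle, not depending on $F$, has $\Sigma\preceq\Sigma_\alpha/\Lambda_\alpha$. No regular procedure achieves a larger factor.*

*(iii) In any oracle as in (i) or (ii), every set $A$ drawn with positive probability satisfies*
$$e^\varepsilon+|A|\ \ge\ \frac{m}{4\sin^2\{\pi/(2m)\}},\qquad m=|A|+1.\tag{3}$$
*In particular, $|A|<3+(\pi^2e^\varepsilon)^{1/3}$.*

By part (ii), the only obstacle to a uniform gain is the least improvable weighted average. Any gain available for each average separately is available for all contrasts with one oracle.

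We next show that the order and the leading constant in (3) cannot be improved.

**Theorem 3 (Efficiency of full-grid kRR).** *Let $s_k=4\sin^2\{\pi/(2k+2)\}$.*

*(i) If $e^\varepsilon+k<(k+1)/s_k$, then $c^\top\Sigma_{\rm kRR}c>V(c)$ for every grid and every $c\ne0$.*

*(ii) If $e^\varepsilon+k\ge(k+9)/s_k$, then $c^\top\Sigma_{\rm kRR}c=V(c)$ for some grid and some $c>0$.*

Both thresholds for $e^\varepsilon$ are $(1+o(1))k^3/\pi^2$ as $k\to\infty$.

Splitting has average coordinate variance at least of order $k$. Our last result shows how quickly this can be reduced by accepting a small loss on a weighted average. The limit $n\to\infty$ is still taken for each fixed $k$.

**Theorem 4 (Tradeoff with trace risk).** *Fix $0<\varepsilon\le\log2$ and $B\ge1$. Let $K=k+1$ and $\tau_j=j/K$, and let $c>0$ satisfy $\max_jc_j\le B\min_jc_j$. For $\eta\in[0,1]$, put $h=\max(\sqrt\eta,1/K)$. Then, over regular procedures,*
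$$\inf\Big\{\frac{\operatorname{tr}\Sigma}{k}:\ c^\top\Sigma c\le(1+\eta)V(c)\Big\}\ \asymp\ \frac{\log^2(2Kh)}{h},$$
*with constants depending only on $\varepsilon$ and $B$.*

At $\eta=1$ this is the familiar order $\log^2k$. For $\eta\le K^{-2}$, no protocol improves on the order $k$ of splitting. Diverting a fraction of order $\eta$ of the users to a tree mechanism yields the bound $\eta^{-1}\log^2k$. Our construction replaces $\eta^{-1}$ by $\eta^{-1/2}$, because it adds tree queries as mean-zero perturbations to the questions that estimate the average.

## 4 Numerical comparison

We evaluate the formulas on the grid $(0.1,0.25,0.5,0.75,0.9)$ of [9], for which $\varepsilon_*=\log(9/4)\approx0.811$. No simulation is involved.

**Table 1.** Asymptotic risks for standard normal data at $\varepsilon=\log2$.

| Procedure | $\operatorname{tr}\Omega$ | Variance for the mean of the five quantiles |
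|---|---|---|
| Joint kRR | 710 | 76.4 |
| Equal splitting | 966 | 38.6 |
| Splitting with $\alpha_j\propto\sigma_j/f(Q_j)$ | 873 | 34.9 |

Although kRR has the smallest trace of the three, it needs more than twice the efficient sample size for the mean. By Theorem 1(i), no regular procedure goes below 34.9.

The budgets $\varepsilon=1,2,3$ used in [9] all exceed $\varepsilon_*$. At each of them, Theorem 1(iii) supplies an oracle that beats splitting in every direction. By (3), the oracles of Theorem 2 use at most two cut points per user at $\varepsilon=1$ and at most three at $\varepsilon=2$. For any five levels, kRR is inefficient for every contrast when $\varepsilon\le2.85$.

## 5 Concluding remarks

Below an explicit privacy threshold, a joint procedure that improves on sample splitting in one direction must lose in another. Above it, the best uniform improvement is obtained by asking each user about a small random subset of the targets. The full interval label of [9] can be efficient for a contrast only when $e^\varepsilon$ is at least of order $k^3$.

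These are first-order results for regular estimators, and they give no finite-sample guarantee. The oracles tuned to a contrast $b$ take $c=D^{-1}b$ as an input, so they depend on density ratios. Those in Theorems 1(iii) and 2(ii) do not. The exact tradeoff with trace risk under the matrix constraint $\Sigma\preceq(1+\eta)\Sigma_\alpha$ remains open.

## References

[1] C. Amorino and A. Gloter. Factorization by extremal privacy mechanisms: new insights into efficiency. arXiv:2507.21769, 2025.

[2] L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. *IEEE Journal on Selected Areas in Information Theory*, 2020.

[3] G. Cormode, T. Kulkarni, and D. Srivastava. Answering range queries under local differential privacy. *Proceedings of the VLDB Endowment*, 2019.

[4] J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, 2018.

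[5] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[6] E. Ghazi, J. Nasser, F. Calmon, and I. Issa. Sort, partition, randomize: Optimal binary hypothesis testing under local differential privacy. Preprint, 2026. Cited from memory; no proof below depends on it.

[7] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[8] M. X. Goemans and M. Skutella. Cooperative facility location games. *Journal of Algorithms*, 2004.

[9] Q. Hu and Y. Liu. Inference for multiple quantiles under local differential privacy. *NeurIPS*, 2026.

[10] P. Kairouz, S. Oh, and P. Viswanath. Extremal mechanisms for local differential privacy. *Journal of Machine Learning Research*, 2016.

[11] N. Kalinin and L. Steinberger. Efficient estimation of a Gaussian mean with local differential privacy. *AISTATS*, 2025.

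[12] Y. Liu, X. Chang, and Q. Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.

[13] Y. Liu and Q. Hu. Infinite quantiles inference under local differential privacy. arXiv:2611.01353, 2026.

[14] Y. Liu, Q. Hu, L. Ding, and L. Kong. Online local differential private quantile inference via self-normalization. *ICML*, 2023.

[15] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 1992.

[16] L. Steinberger. Efficiency in local differential privacy. *The Annals of Statistics*, 2024.

[17] M. Ye and A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Transactions on Information Theory*, 2018.

[18] Y. Zhao et al. Local differential privacy-based federated learning for Internet of Things. *IEEE Internet of Things Journal*, 2021.

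## A Proofs

### A.1 Auxiliary lemmas

For $u\in\mathbb R^k$ we always set $u_0=u_{k+1}=0$, so that $\langle u,x_S\rangle=\sum_{r\in S}(u_{r+1}-u_r)$. Define
$$N(u)=\max_{J\in\mathcal J}u^\top Ju,\qquad N_0(u)=\max_Au^\top J_Au\le N(u).$$
If $\beta_0,\dots,\beta_k$ are real numbers with sum one, then (1) gives
$$\sum_S\theta_S\{1+\delta\beta(S)\}=1.\tag{4}$$

Let $w(t)=\delta\sigma(t)=\sqrt{(1+\delta t)(1+\delta(1-t))}$ and $\boldsymbol w=\delta\boldsymbol\sigma$. The curve
$$\Gamma(t)=\big(\delta(t-\tfrac12),\,w(t)\big),\qquad t\in[0,1],$$
lies on the open upper half of the circle of radius $R=1+\delta/2$ centered at the origin. The quantity $\chi$ is the length of the chord from $\Gamma(\tau_1)$ to $\Gamma(\tau_k)$.

Define
$$\Delta(S)=\{1+\delta p(S)\}\{1-\delta p(S)+\delta\mathbf 1_S(0)+\delta\mathbf 1_S(k)\}-\langle\boldsymbol w,x_S\rangle^2.$$
Taking $\beta_r=\mathbf 1\{r=0\}+\mathbf 1\{r=k\}-p_r$ in (4) yields
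$$1-\boldsymbol\sigma^\top J_\theta\boldsymbol\sigma=\sum_S\theta_S\frac{\Delta(S)}{1+\delta p(S)}.\tag{5}$$

**Lemma 1.** *Suppose $\chi\le1$.*

*(a) $\Delta(S)\ge0$ for every $S$.*

*(b) If $\chi<1$ and $\Delta(S)=0$, then $x_S=\pm e_j$ for some $j$.*

*(c) If $\delta\le1$ and $\tau_j=j/(k+1)$, then for every $S$ there is a label set $S'$ with $x_{S'}\in\{0,\pm e_1,\dots,\pm e_k\}$ and $\Delta(S)\ge\delta^2p(S\triangle S')^2/6$.*

*Proof.* Identify label $r$ with the interval $(\tau_r,\tau_{r+1}]$, and write $p=p(S)$. Since $w(0)=w(1)$, summation by parts gives
$$\langle\boldsymbol w,x_S\rangle=\int_Sw'+w(0)\{\mathbf 1_S(0)-\mathbf 1_S(k)\}.$$
An arc $\Gamma(I)$ whose chord is at most $1<R$ subtends an angle below $\pi/3$. Its tangent vectors therefore have nonnegative inner products, so for measurable $E\subseteq I$,
$$\Big|\int_E\Gamma'\Big|^2+\Big|\int_{I\setminus E}\Gamma'\Big|^2\le\Big|\int_I\Gamma'\Big|^2.\tag{6}$$
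This applies to $I=[\tau_1,\tau_k]$. In (c) it also applies to $I=[0,1]$, whose chord is $\delta$.

*Case 1: $0,k\notin S$.* By (6),
$$\Delta(S)=1-\delta^2p^2-\Big(\int_Sw'\Big)^2=1-\Big|\int_S\Gamma'\Big|^2\ge1-\chi^2.$$
In (c), we also have $\Delta(S)\ge|\int_{S^c}\Gamma'|^2\ge\delta^2(1-p)^2$. Take $S'$ to be the set of all labels.

*Case 2: $0,k\in S$.* Since $x_{S^c}=-x_S$, expansion gives $\Delta(S)=\Delta(S^c)+2\delta+\delta^2$. This exceeds $\delta^2$ by Case 1, and the same $S'$ works.

*Case 3: $S$ contains exactly one of $0$ and $k$.* Here $\Delta(S)=w(p)^2-\langle\boldsymbol w,x_S\rangle^2=\Delta(S^c)$. By complementing $S$ and $S'$, we may assume $0\in S$. By (6),
$$\langle\boldsymbol w,x_S\rangle=w(\tau_1)+\int_{S\cap[\tau_1,\tau_k]}w'\ge w(\tau_1)-\chi>0.$$
Let $y$ be the common length of $S\setminus[0,p]$ and $[0,p]\setminus S$. Since $w''=-\delta^2R^2/w^3\le-\delta^2/R$,
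$$w(p)-\langle\boldsymbol w,x_S\rangle=\int_0^pw'-\int_Sw'\ge\int_{p-y}^pw'-\int_p^{p+y}w'\ge\frac{\delta^2y^2}{R}.$$
As $w(p)>1$, it follows that $\Delta(S)\ge\delta^2y^2/R$. If $y=0$, then $S$ is an initial run of labels and $x_S=e_j$ for some $j$. In (c), $p$ is a grid point, so $S'=(0,p]$ is a label set. Then $p(S\triangle S')=2y$ and $R\le3/2$ give the claim. □

For $u\in\mathbb R^k$, let $u^*$ be the vector of grid values of the least concave majorant of the points $(\tau_j,u_j)$, $0\le j\le k+1$. The core of the next lemma is a Fisher-information version of the interval-partition principle in [6]. We prove it by the rounding used for facility location on a line [8].

**Lemma 2.** *For every $u$, we have $N(u^*)\le N_0(u)$.*

*Proof.* The slopes $s_r=(u^*_{r+1}-u^*_r)/p_r$ are nonincreasing. With $g_r(a)=2as_r-\delta a^2$,
$$\frac{\langle u^*,x_S\rangle^2}{1+\delta p(S)}=\max_{a\in\mathbb R}\Big\{\sum_{r\in S}p_rg_r(a)-a^2\Big\}.\tag{7}$$
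Let $a_S$ be the maximizer.

Fix $\theta$ and put $M=\sum_S\theta_S$. By (1), the sets containing any given label have total weight $\ell=(1-M)/\delta\le M$. If $\ell=0$, then $J_\theta=0$, so assume $\ell>0$.

Arrange intervals of lengths $\theta_S$ along $[0,M)$ in increasing order of $a_S$, and let $a(y)=a_S$ on the interval of $S$. Then
$$\delta^{-2}u^{*\top}J_\theta u^*=\sum_rp_r\int_{E_r}g_r(a(y))\,dy-\int_0^Ma(y)^2\,dy,$$
where each $E_r$ has length $\ell$. The function $g_r\circ a$ is unimodal, so among sets of length $\ell$, its integral is largest on an interval. A half-open interval of length $\ell$ meets each set $T_v=(v+\ell\mathbb Z)\cap[0,M)$ exactly once. Therefore
$$\delta^{-2}u^{*\top}J_\theta u^*\le\int_0^\ell\Big\{\sum_rp_r\max_{y\in T_v}g_r(a(y))-\sum_{y\in T_v}a(y)^2\Big\}dv.\tag{8}$$

For fixed $v$, assign each label $r$ to the smallest $y\in T_v$ that minimizes $|a(y)-s_r/\delta|$. This choice attains the inner maximum and is a monotone function of $s_r$. It partitions the labels into at most $|T_v|$ runs, with cuts only where the slope changes. At such points $u^*_j=u_j$.

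By (7) and (2), the integrand in (8) is thus at most $(|T_v|+\delta)N_0(u)/\delta^2$. If there is only one run, the integrand is nonpositive and the same bound holds. Finally, $\int_0^\ell(|T_v|+\delta)\,dv=M+\delta\ell=1$. □

**Lemma 3.** *If randomized response on a partition into $m\ge2$ blocks attains $N(u)$ for some $u\ne0$, then $m+\delta\ge m/[4\sin^2\{\pi/(2m)\}]$.*

*Proof.* Since $\mathcal J$ contains positive definite matrices, we can scale $u$ so that $N(u)=\delta^2$. For the blocks $S_1,\dots,S_m$, put $d_i=\langle u,x_{S_i}\rangle$ and
$$z_i=\frac{(1+\delta p(S_i),\ d_i)^\top}{\sqrt{1+\delta p(S_i)}}\in\mathbb R^2.$$
Then $z_{i1}z_{i2}=d_i$ and $\sum_iz_{i1}^2=\sum_iz_{i2}^2=m+\delta$.

Merging blocks $i$ and $j$ cannot increase the information, so
$$\sum_{l\ne i,j}z_{l2}^2+\frac{(d_i+d_j)^2}{z_{i1}^2+z_{j1}^2-1}\le m-1+\delta.$$
Equivalently, $(d_i+d_j)^2\le(z_{i1}^2+z_{j1}^2-1)(z_{i2}^2+z_{j2}^2-1)$. The first factor on the right is positive, and hence
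$$z_iz_i^\top+z_jz_j^\top\succeq I_2.$$

Order the lines spanned by the $z_i$ cyclically by angle. Their gaps $\omega_1,\dots,\omega_m$ sum to $\pi$. Testing the last inequality on the unit normal to the bisector of the $i$th gap gives $(|z_i|^2+|z_{i+1}|^2)\sin^2(\omega_i/2)\ge1$. Summation and Jensen's inequality yield
$$4(m+\delta)=2\sum_i|z_i|^2\ge\sum_i\frac1{\sin^2(\omega_i/2)}\ge\frac m{\sin^2\{\pi/(2m)\}}.\qquad\square$$

### A.2 Proof of Proposition 1

**(i)** For $\vartheta\in\mathbb R^k$, change the label probabilities to $p_r+(\vartheta_{r+1}-\vartheta_r)/\sqrt n$, keeping the law of $X$ given its label fixed. This is a path as in Definition 2, and $\sqrt n\{\boldsymbol Q(F_n)-\boldsymbol Q\}\to-D^{-1}\vartheta$. By regularity,
$$\xi_n=\sqrt nD(\boldsymbol Q-\widehat{\boldsymbol Q}_n)-\vartheta$$
converges in law, for each $\vartheta$, to the same vector $\xi$, which has covariance $\Sigma$.

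Let $\dot\ell_t$ be the score of the $t$th label. The transcript score is $\sum_t\mathbb E[\dot\ell_t\mid Z]$. By Definition 1, the labels are conditionally independent given $Z$. The summands therefore have cross moments $\mathbb E[\dot\ell_t\dot\ell_{t'}^\top]=0$ for $t\ne t'$. So the transcript information is the sum of the informations of the $n$ channels $C_t\mapsto Z$, each of which is $\varepsilon$-LDP.

The density of such a channel can be written as $m(z)\{1+\delta b_r(z)\}$ with $b_r\in[0,1]$. It is the marginal of the channel with output $(z,y)$, $y\in(0,1)$, and density $m(z)[1+\delta\mathbf 1\{b_r(z)>y\}]$. For the latter channel, the set $\{r:b_r(z)>y\}$ is sufficient and is a staircase report. By data processing and convexity, the transcript information is at most $1+O(n^{-1/2})$ times an element of $\mathcal J$, uniformly for bounded $\vartheta$.

Give $\vartheta$ the prior density $\prod_jH^{-1}\cos^2\{\pi\vartheta_j/(2H)\}$ on $[-H,H]^k$. Let $T$ be bounded, with a bounded continuous derivative. Integration by parts in direction $u$, followed by Cauchy–Schwarz, gives
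$$(a^\top u)^2\{\mathbb ET'(a^\top\xi_n)\}^2\le\mathbb E\{T(a^\top\xi_n)^2\}\,\big[\{1+o(1)\}u^\top J_{n,H}u+\pi^2|u|^2/H^2\big].$$
Here $J_{n,H}\in\mathcal J$ does not depend on $a$, $u$ or $T$.

Let $n\to\infty$ and then $H\to\infty$ along subsequences on which these matrices converge, and call the final limit $J\in\mathcal J$. Take $T(y)=L\tanh\{(y-\mathbb Ea^\top\xi)/L\}$ and let $L\to\infty$. We obtain
$$(a^\top u)^2\le(a^\top\Sigma a)(u^\top Ju)\quad\text{for all }a,u.$$
Thus $J$ is invertible, and the choice $u=J^{-1}a$ proves (i).

**(ii)** Let $J=J_\theta$, and decode the report $S$ as
$$\widehat G=\boldsymbol\tau+J^{-1}\frac{\delta x_S}{1+\delta p(S)}.$$
Under any label law with cumulative probabilities $\boldsymbol\tau+v$, the report $S$ has probability $\theta_S\{1+\delta p(S)+\delta x_S^\top v\}$. Since (1) implies $\sum_S\theta_Sx_S=0$, we get $\mathbb E\widehat G=\boldsymbol\tau+v$. The successive differences of $(0,\widehat G,1)$ therefore form a bounded unbiased one-hot decoder. At $v=0$, the covariance of $\widehat G$ is $J^{-1}$.

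For such an oracle and steps $\gamma_0t^{-a}$ with $a\in(1/2,1)$, Theorems 2 and 4 of [9] state that the iterates satisfy $\boldsymbol q_t\to\boldsymbol Q$ almost surely and that
$$\sqrt n(\bar{\boldsymbol q}_n-\boldsymbol Q)=D^{-1}n^{-1/2}\sum_tM_t+o_p(1).$$
Here $M_t=(F(q_{t-1,j}))_j-\widehat G_t$, and its conditional covariance tends to $J^{-1}$.

It remains to check regularity. Along the path with score $g$, the log likelihood ratio is $\sum_t\log(1+\zeta_t/\sqrt n)$, where $\zeta_t$ is the conditional mean of $g(X_t)$ given the first $t$ reports. The $\zeta_t$ are bounded martingale differences. Their conditional variances converge because $\boldsymbol q_t\to\boldsymbol Q$. By unbiasedness, the conditional covariance of $M_{t,j}$ and $\zeta_t$ tends to $-\mathbb E[g(X)\mathbf 1\{X\le Q_j\}]$.

The martingale central limit theorem and Le Cam's third lemma now show that the limit under $F_n$ is shifted in coordinate $j$ by this quantity divided by $f(Q_j)$. That shift equals $\lim\sqrt n\{Q_j(F_n)-Q_j\}$, so the procedure is regular. □

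We record two consequences. First, $V(c)$ is the infimum of $c^\top J^{-1}c$ over invertible $J\in\mathcal J$. Hence, for $u\neq0$,
$$V(c)\ge(c^\top u)^2/N(u)\ge2c^\top u-N(u).\tag{9}$$
Second, if an invertible $J$ attains $V(c)$, then differentiating along segments from $J$ within $\mathcal J$ gives
$$u^\top Ju=N(u)\quad\text{for }u=J^{-1}c.\tag{10}$$

### A.3 Proof of Theorem 1

With $\lambda=\tanh(\varepsilon/2)$, the arc from $\Gamma(\tau_1)$ to $\Gamma(\tau_k)$ subtends the angle
$$\omega=\int_{2\tau_1-1}^{2\tau_k-1}\frac{\lambda\,ds}{\sqrt{1-\lambda^2s^2}}<\pi.$$
Both $\omega$ and $R$ increase with $\varepsilon$, so $\chi=2R\sin(\omega/2)$ is continuous and strictly increasing. Comparison with the chord of the whole curve gives $\delta(\tau_k-\tau_1)\le\chi<\delta$. Hence $\varepsilon_*$ exists, is unique, and exceeds $\log2$.

**(i)** By (5) and Lemma 1(a), $\boldsymbol\sigma^\top J\boldsymbol\sigma\le1$ for all $J\in\mathcal J$. For the matrix $J$ of Proposition 1(i), Cauchy–Schwarz gives
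$$(c^\top\boldsymbol\sigma)^2\le c^\top J^{-1}c\le c^\top\Sigma c\quad\text{for every }c.$$
For $c>0$ and $\alpha_j\propto c_j\sigma_j$, substitution gives $c^\top\Sigma_\alpha c=(c^\top\boldsymbol\sigma)^2$.

**(ii)** Suppose $J_\theta^{-1}\preceq\Sigma\preceq\Sigma_\alpha$. Then $\boldsymbol\sigma^\top J_\theta\boldsymbol\sigma\ge\boldsymbol\sigma^\top\Sigma_\alpha^{-1}\boldsymbol\sigma=1$. By (5) and Lemma 1, equality holds, and $x_S=\pm e_j$ for some $j$ whenever $\theta_S>0$. Thus $J_\theta-\Sigma_\alpha^{-1}$ is diagonal and positive semidefinite, and its quadratic form vanishes at $\boldsymbol\sigma>0$. It is therefore zero, and $\Sigma=\Sigma_\alpha$.

**(iii)** Write $J'=J_{\{1,k\}}$ and $d=\tau_k-\tau_1$. Formula (2) gives
$$\gamma:=\boldsymbol\sigma^\top J'\boldsymbol\sigma=\frac1{3+\delta}\Big[2+\delta+\delta d+\frac{\{w(\tau_k)-w(\tau_1)\}^2}{1+\delta d}\Big]=1+\frac{\chi^2-1}{(3+\delta)(1+\delta d)}.$$
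Let $\nu_j=\sigma_j(J'\boldsymbol\sigma)_j$, so that $\sum_j\nu_j=\gamma$.

The symmetric matrix $E=J'-\operatorname{diag}(\nu_j/\sigma_j^2)$ is supported on coordinates $1$ and $k$, satisfies $E\boldsymbol\sigma=0$, and has $E_{1k}<0$. It is therefore a positive multiple of $vv^\top$, where $v=e_1/\sigma_1-e_k/\sigma_k$.

Choose $t>0$ with $\alpha_j>t\nu_j$ for all $j$. Give weight $t$ to $\{1,k\}$ and weight $\alpha_j-t\nu_j$ to $\{j\}$, and normalize. The resulting information is
$$J=\frac{\Sigma_\alpha^{-1}+tE}{1-t(\gamma-1)}.$$
If $\chi\ge1$, then $J\succeq\Sigma_\alpha^{-1}$ and $J\ne\Sigma_\alpha^{-1}$. If $\chi>1$, then $J\succ\Sigma_\alpha^{-1}$. Proposition 1(ii) gives the procedure, and the choice $\alpha_j\propto c_j\sigma_j$ gives the last assertion. □

### A.4 Proof of Corollary 1

By Proposition 1, $V(c)$ is the infimum of the Cramér–Rao bound for $\mathbb E\varphi(C)$ over staircase channels with invertible information. This does not depend on how the labels are ordered. Reorder them so that $\varphi$ is nonincreasing. We obtain a new grid $\tau'$ and weights $c'\ge0$, and $\sum_jc'_j\sigma(\tau'_j)$ is the stated integral.

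Since $\varepsilon\le\log2$, Theorem 1(i) applies to the new grid and gives the lower bound. The allocations $\alpha_j\propto(c_j'+t)\sigma(\tau_j')$ approach it as $t\downarrow0$. □

### A.5 Proof of Theorem 2

Let $\mathcal K$ be the convex hull of the matrices $J_A$.

**(i)** Since $c>0$, we have $c^\top u\le c^\top u^*$. Sion's minimax theorem, Lemma 2 and (9) give
$$\min_{J\in\mathcal K}\sup_u\{2c^\top u-u^\top Ju\}=\sup_u\{2c^\top u-N_0(u)\}\le\sup_u\{2c^\top u^*-N(u^*)\}\le V(c).$$
In a minimizing mixture, every $j$ belongs to some $A$ of positive weight. Otherwise $Je_j=0$, and the inner supremum is infinite. By (2), $u^\top J_Au=0$ only if $u$ vanishes on $A$. So $J$ is invertible, and $c^\top J^{-1}c\le V(c)$.

**(ii)** Put $\Lambda=\min_{u\ne0}N(u)/(u^\top\Sigma_\alpha^{-1}u)>0$. Let $W\succeq0$ satisfy $\operatorname{tr}(W\Sigma_\alpha^{-1})=1$, and set $u_j=W_{jj}^{1/2}$.

By (2), the off-diagonal entries of each $J_A$ are nonpositive. Since $W_{ij}\le u_iu_j$, we have $\operatorname{tr}(WJ_A)\ge u^\top J_Au$. Lemma 2 and $u^*\ge u\ge0$ then give
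$$\max_A\operatorname{tr}(WJ_A)\ge N_0(u)\ge N(u^*)\ge\Lambda\,u^{*\top}\Sigma_\alpha^{-1}u^*\ge\Lambda.$$
By the minimax theorem, one $J\in\mathcal K$ has $\operatorname{tr}(WJ)\ge\Lambda$ for all such $W$. Thus $J\succeq\Lambda\Sigma_\alpha^{-1}$, and $V(c)\le c^\top\Sigma_\alpha c/\Lambda$ for every $c$. This $J$ depends only on $\boldsymbol\tau$, $\varepsilon$ and $\alpha$.

Now let $u$ attain $\Lambda$, and let $v=|u|^*$, with absolute values taken coordinatewise. Then $v\ge|u|$, concavity gives $v>0$, and
$$N(v)\le N_0(|u|)\le N_0(u)\le N(u).$$
So $v$ also attains $\Lambda$. For $c=\Sigma_\alpha^{-1}v>0$, inequality (9) gives $V(c)\ge c^\top\Sigma_\alpha c/\Lambda$. Hence $\Lambda_\alpha=\Lambda$, and this contrast excludes any larger factor.

**(iii)** In either case, the mixture $J$ attains $N(u)$ for some $u\ne0$. For (i) this is (10). For (ii) it follows from $v^\top Jv\ge\Lambda v^\top\Sigma_\alpha^{-1}v=N(v)$. Every component of positive weight then attains the same maximum, and Lemma 3 gives (3).

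Since $\sin x\le x$, (3) implies $m(m-\pi)(m+\pi)\le\pi^2\delta$. Therefore $m\le\pi+(\pi^2\delta)^{1/3}$, which gives the bound on $|A|$. □

### A.6 Proof of Theorem 3

Let $m=k+1$, and let $J$ be the information of kRR. Its channel matrix is square and invertible, so its unbiased decoder is unique and $\Sigma_{\rm kRR}=J^{-1}$. Part (i) now follows from (10) and Lemma 3.

For (ii), put $\omega=\pi/(2m)$ and $\rho=1/(2\sin^2\omega)$. For $0\le r\le k$, let $n_r$ be the planar unit vector at angle $\phi_r=\pi/2-(2r+1)\omega$. These vectors satisfy $\sum_rn_rn_r^\top=(m/2)I_2$.

*Construction.* Give every $n_r$ the weight $\rho$, and add $2\rho$ to each of the two end weights. If $m$ is even, also add $2\rho$ to each of the two central weights. If $m$ is odd, add $4\rho\cos2\omega$ to the central weight.

In both cases, the weighted sum of the $n_rn_r^\top$ is a multiple of $I_2$. Its trace is at most $(m+8)\rho$, which is at most $2(m+\delta)$ by hypothesis. Multiplying all weights by a common factor of at least one gives positive multiples $z_r$ of the $n_r$ with
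$$\sum_rz_rz_r^\top=(m+\delta)I_2,\qquad |z_r|^2\ge\rho,\qquad |z_0|^2,|z_k|^2\ge3\rho.$$
At the ends, $z_{r1}^2\ge3/2$. Elsewhere, $z_{r1}^2\ge\rho\sin^23\omega\ge2$, because $m\ge3$.

Define
$$p_r=\frac{z_{r1}^2-1}\delta,\qquad\beta_r=\frac{z_{r2}^2-1}\delta,\qquad u_{r+1}-u_r=z_{r1}z_{r2}.$$
The $p_r$ are positive and sum to one, so they define a grid. The $\beta_r$ sum to one, and the increments of $u$ sum to zero. By (2), $u^\top Ju=\delta^2$.

*Optimality.* Let $v$ be a unit vector. The line $v^\perp$ lies between two cyclically adjacent lines spanned by the $n_r$, at angles $a$ and $2\omega-a$ from them. For these two indices, the sum of $\langle z_r,v\rangle^2$ is at least
$$\rho\{\sin^2a+\sin^2(2\omega-a)\}\ge2\rho\sin^2\omega=1.$$
For every other index, $\langle z_r,v\rangle^2\ge\rho\sin^22\omega\ge1$. Hence $\sum_r(1-\langle z_r,v\rangle^2)_+\le1$, and for every label set $S$,
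$$I_2+\sum_{r\in S}(z_rz_r^\top-I_2)=\begin{pmatrix}1+\delta p(S)&\langle u,x_S\rangle\\ \langle u,x_S\rangle&1+\delta\beta(S)\end{pmatrix}\succeq0.$$
Taking determinants and using (4) gives $N(u)\le\delta^2=u^\top Ju$.

For $c=Ju$, inequality (9) now gives $V(c)\ge c^\top J^{-1}c$. Finally,
$$c_j=\frac{\delta^2}{m+\delta}(\tan\phi_{j-1}-\tan\phi_j)>0.\qquad\square$$

### A.7 Proof of Theorem 4

Implied constants depend only on $\varepsilon$ and $B$. By Theorem 1, $V(c)=(c^\top\boldsymbol\sigma)^2$.

**Lower bound.** Let $\Sigma\succeq J_\theta^{-1}$ satisfy the constraint. Cauchy–Schwarz gives $\boldsymbol\sigma^\top J_\theta\boldsymbol\sigma\ge1/(1+\eta)\ge1-\eta$. By (5) and Lemma 1(c), $\sum_S\theta_Sp(S\triangle S')^2\le12\eta/\delta^2$. Since $\sum_S\theta_S\le1$,
$$\sum_S\theta_S\,p(S\triangle S')\lesssim h.\tag{11}$$

We convert (11) into a trace bound by weighted Cauchy–Schwarz over frequencies, as in [12]. Write $x_S=\nabla\mathbf 1_S$, where $\nabla$ is the $k\times K$ difference matrix. The vectors
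$$v_l=\big(\sqrt{2/K}\,\sin(\pi lj/K)\big)_{j=1}^k,\qquad1\le l\le k,$$
are orthonormal eigenvectors of $\nabla\nabla^\top$, with eigenvalues at most $(\pi l/K)^2$. The vectors $\nabla^\top v_l$ are therefore orthogonal, and Bessel's inequality gives
$$\sum_l\frac{\langle v_l,x_S-x_{S'}\rangle^2}{l^2}\le\frac{\pi^2}{K^2}|\mathbf 1_S-\mathbf 1_{S'}|^2=\frac{\pi^2}K\,p(S\triangle S').$$
Also, $\langle v_l,x_{S'}\rangle^2\le2/K$. With $l_0=\lceil1/(2h)\rceil$, we have $\sum_{l\ge l_0}l^{-2}\le4h$. Combining these facts with (11),
$$\sum_{l=l_0}^k\frac{v_l^\top J_\theta v_l}{l^2}\lesssim\frac hK.$$
Consequently,
$$\operatorname{tr}\Sigma\ge\sum_{l=l_0}^k\frac1{v_l^\top J_\theta v_l}\gtrsim\frac Kh\Big(\sum_{l=l_0}^k\frac1l\Big)^2.$$
Since $l_0\le\min(1/h,2K/3)$, the harmonic sum is at least $\log\max(Kh,3/2)\ge\frac13\log(2Kh)$. This proves the lower bound.

**Upper bound.** Let $s=\kappa\sqrt\eta$, where the constant $\kappa\le1/3$ is chosen below. If $ks<1$, use the splitting of Theorem 1(i). It has $\Sigma_{jj}\lesssim k\lesssim1/h$, which suffices.

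Otherwise $h=\sqrt\eta$. Put $g=\lfloor ks\rfloor$ and divide $\{1,\dots,k\}$ into $M=\lfloor k/g\rfloor\ge3$ consecutive groups $G_1,\dots,G_M$, each of size between $g$ and $2g$. We regard each group both as a set of target indices and as a set of labels.

For $0\le i\le M+1$, let $W_i=G_{i-1}\cup G_i\cup G_{i+1}$, where undefined groups are empty. Put $c(W_i)=\sum_{j\in W_i}c_j$ and
$$\varphi_i(r)=\sum_{j\in W_i}\frac{c_j}{c(W_i)}\mathbf 1\{r<j\},\qquad t_i=\mathbb E\varphi_i(C).$$
Each index lies in three windows, so
$$\sum_jc_j\mathbf 1\{r<j\}=\frac13\sum_ic(W_i)\varphi_i(r).$$
For $2\le i\le M-1$ and $r\in G_i$, we have $\varphi_i(r)\in[\rho,1-\rho]$, where $\rho=1/(6B)$.

*The channel.* Equip each group with a dyadic hierarchy of $L\lesssim\log(2Kh)$ levels, as in [3]. Publicly draw a uniform level and an independent uniform sign for each block at that level. Let $\xi_i(r)$ be the sign of the block containing $r$ if $r\in G_i$, and zero otherwise. Independently and publicly, draw one of the following questions.

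- Question $i\in\{0,\dots,M+1\}$ has probability $q_i\propto c(W_i)\sigma(t_i)$, normalized so that $\sum_iq_i=1-2s^2$. The user draws a bit with mean $\varphi_i(C)+\rho\xi_i(C)$ if $2\le i\le M-1$, and with mean $\varphi_i(C)$ otherwise.
- Two further questions each have probability $s^2$. Their bits have means $\frac12+\rho\xi_1(C)$ and $\frac12+\rho\xi_M(C)$.

The user releases the bit through binary randomized response, so the channel is $\varepsilon$-LDP. Let $Y$ be the debiased report. It is bounded, and $q_i\gtrsim s$ for all $i$.

*The weighted average.* The statistic
$$\widehat\varphi_i=t_i+\mathbf 1\{\text{question }i\}\,(Y-t_i)/q_i$$
has conditional mean $\varphi_i(C)$, because the signs average out. At the true label law, these statistics are uncorrelated and have variances $\sigma(t_i)^2/q_i$. Hence $\frac13\sum_ic(W_i)\widehat\varphi_i$ has variance
$$\frac{\{\frac13\sum_ic(W_i)\sigma(t_i)\}^2}{1-2s^2}.$$
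The levels in $W_i$ span at most $6s$, and $t_i$ is their $c$-weighted mean. Taylor's formula therefore gives
$$c(W_i)\sigma(t_i)\le\{1+O(s^2)\}\sum_{j\in W_i}c_j\sigma_j.$$
For a sufficiently small constant $\kappa$, the variance is at most $(1+\eta)V(c)$.

*The coordinates.* An interval $I$ of labels inside one group is a disjoint union of at most two dyadic blocks per level. Let $q$ be the probability of the question that carries that group's signs, and let $\Xi_I$ be the sum of the signs of these blocks at the drawn level. Then
$$\frac{L}{\rho q}\,\mathbf 1\{\text{that question}\}\,Y\,\Xi_I$$
has conditional mean $\mathbf 1\{C\in I\}$ and second moment $O(L^2/q)$.

For $j\in G_i$, the function $\mathbf 1\{r<j\}-\varphi_i(r)$ is a convex combination of signed indicators of intervals in $W_i$. Each such interval meets at most three groups. By Minkowski's inequality, $\mathbf 1\{C<j\}$ therefore has a conditionally unbiased estimator with variance $O(L^2/s)$ when $3\le i\le M-2$. For the remaining indices, of which there are at most $8ks$, the variance is $O(L^2/s^2)$. The average variance is thus $O(L^2/s)$.

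All $k$ coordinates have unbiased estimators, so the information of this channel is invertible. By the Cramér–Rao inequality, its inverse satisfies both variance bounds. As shown in Appendix A.2, the information is dominated by some $J\in\mathcal J$. Proposition 1(ii) applied to this $J$ completes the proof. □
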